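# Optimization of Trained Random Forests: Tight Worst-Case Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the prediction of a tree ensemble is NP-hard, but the known reductions write down the trees by hand. We study forests that are actually produced by Breiman's algorithm, with bootstrap samples, greedy splits, node size $m$ and at least $n^{\Omega(1)}$ of the $n$ variables tried at each node. Responses are nonnegative and agree on repeated observations. Let $\rho_m=\mathbb E\min\{W,m\}/m$ with $W$ Poisson of mean one, so that $\rho_1=1-1/e$. As the number of trees $T$ grows, the best training observation attains a fraction $\rho_m-o(1)$ of the optimum with high probability. We prove that no efficient algorithm guarantees a larger constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Unconditionally, the worst-case integrality gap of Mišić's formulation for large $T$ is exactly $1/\rho_m$, even if each tree is replaced by its convex hull. Without the training data, the picture changes. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm that sees only the forest guarantees a fraction $T^{-c}$ of the optimum, for some $c>0$. When a constant fraction of the variables is tried at each node, this holds for every $c<1$, while $1/T$ is trivially attainable.

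**Key words:** tree ensembles; random forests; mixed-integer optimization; integrality gap; hardness of approximation.

## 1. Introduction

A random forest predicts a response $Y$ from variables $\mathbf X=(X_1,\dots,X_n)$ by averaging decision trees, each grown on a resample of one training set. When the variables can be controlled, one wants the setting with the highest prediction. Mišić (2020) showed that this problem is NP-hard for general ensembles and gave a mixed-integer optimization (MIO) formulation of it. On the trained forests for which he reports it, the gap of the linear optimization (LO) relaxation is at most 4.5%.

Trained forests are special, because all of their trees fit the same data. Hardness results for arbitrary ensembles need not apply to them, and one may hope that training makes the problem easy or the relaxation nearly exact.

We determine how much training helps in the worst case. We assume that responses are nonnegative and agree on repeated observations, that trees are grown to a fixed node size $m$, and that at least $n^{\Omega(1)}$ variables are tried at each node. The answer involves the constant

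$$\rho_m=\frac{\mathbb E\min\{W,m\}}{m},\qquad W\sim\mathrm{Poisson}(1).$$

For fully grown trees $\rho_1\approx0.632$, and for the common regression setting $m=5$ we have $\rho_5\approx0.200$. Our contributions are as follows.

1. **The integrality gap.** For a large number of trees $T$, the worst-case ratio of the LO bound to the optimum is exactly $1/\rho_m$. Strengthening the description of the individual trees cannot lower it.
2. **Optimization with the data.** For large $T$, the training observation with the highest response is a $(\rho_m-o(1))$-approximation with high probability. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm guarantees a better constant, for either a solution or an upper bound.
3. **Optimization without the data.** Under the same hypothesis, an efficient algorithm that sees only the forest must lose a factor polynomial in $T$. The factor is $T^{1-o(1)}$ when a constant fraction of the variables is tried at each node. This holds even when the LO bound equals the optimum.

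The guarantee for the best observation is elementary. The main work lies in the lower bounds, which require data that force a greedy, randomized learner to grow prescribed trees.

Section 2 reviews related work. Section 3 defines the model and states the results. Section 4 constructs the training sets, and Section 5 concludes. All proofs are in the electronic companion.

## 2. Literature review

Random forests are due to Breiman (2001). Wyner et al. (2017) observed that a large, fully grown forest classifies its training points correctly, because each point belongs to most of the bootstrap samples. Our Proposition 1 is a quantitative form of their observation.

Kantchelian et al. (2016) proved that finding an input with a positive ensemble score is NP-complete. They raised the possibility that ensembles produced by common learners are easier in practice. Mišić (2020) proved NP-hardness of maximization by a reduction from vertex cover. For the related assortment problem, Aouad et al. (2018) proved strong inapproximability for rankings, and Akchen and Mišić (2021) obtained a factor $2^{d-o(d)}$ for trees of depth $d$. Ferry et al. (2024) proved NP-hardness of reconstructing data from a forest. Each of these reductions specifies the trees directly. To our knowledge, no earlier lower bound for optimization applies to the distribution of forests generated by training.

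Biggs and Perakis (2023) and Kim et al. (2025) developed stronger formulations and convex hull results. Our gap example applies to any formulation that treats the trees separately and links them through the encoding of $\mathbf X$.

Methodologically, we borrow several ideas from complexity theory. Creating one object for each accepting view of a verifier goes back to Feige et al. (1996), and sampling the repeated tests to Zuckerman (1996). Hiding a coloring by permuting its colors is the zero-knowledge idea of Goldreich et al. (1991). Feige and Kilian (1998) used randomized proofs of this kind for hardness of approximation. Feige and Jozeph (2015) study, in general, separations between estimating an optimum and finding a good solution. Our contribution is to make Breiman's algorithm carry out these constructions, and to obtain the sharp constant.

## 3. Model

### 3.1. Background

A *training set* consists of $N$ rows $(\mathbf X^i,Y^i)$. We assume that $Y^i\ge0$ and that rows with equal $\mathbf X$ have equal $Y$. The trees $f_1,\dots,f_T$ are grown independently as follows.

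1. Draw $N$ rows with replacement. The *weight* of a row is the number of times it is drawn. The weight of a set of rows, or of a node, is the sum of its rows' weights.
2. A node is a leaf if its weight is at most $m$ or its sampled responses are all equal. A leaf predicts its weighted mean response.
3. At any other node, draw $\kappa(n)$ candidate variables uniformly without replacement. Among their splits that give both children positive weight, choose one that minimizes the weighted squared error, breaking ties uniformly at random. If no candidate can split the node, draw further variables until one can.

Throughout, $m\ge1$ is fixed. The function $\kappa$ is computable in polynomial time and satisfies $n^\gamma\le\kappa(n)\le n$ for large $n$, with $\gamma>0$ fixed. This covers the usual choices $\sqrt n$, $n/3$ and $n$. Some implementations stop instead of drawing further variables in step 3. Our lower bounds hold for them too, but Proposition 1 need not.

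The forest is $F=\frac1T\sum_t f_t$, and the problem is to attain

$$Z^*=\max_{\mathbf X}F(\mathbf X).$$

In all of our constructions the data are binary. Each variable then offers at most one split, so it suffices to maximize over $\{0,1\}^n$.

### 3.2. Optimization model

Mišić's formulation encodes $\mathbf X$ by a binary vector $\mathbf x$ of threshold and category indicators. For a split $\nu$, let $x_\nu$ be the linear function of $\mathbf x$ that equals one when $\nu$ sends $\mathbf X$ to the left. Let $p_{t,\ell}$ be the prediction of leaf $\ell$ of tree $t$. The formulation is

$$
\begin{aligned}
\text{maximize}\quad&\frac1T\sum_{t}\sum_{\ell}p_{t,\ell}\,y_{t,\ell}\\
\text{subject to}\quad&\sum_\ell y_{t,\ell}=1,\quad \mathbf y_t\ge\mathbf 0&&\forall t,\\
&\sum_{\ell\in\mathbf{left}(\nu)}y_{t,\ell}\le x_\nu,\quad\sum_{\ell\in\mathbf{right}(\nu)}y_{t,\ell}\le1-x_\nu&&\forall t,\ \nu\in\mathbf{splits}(t),
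\end{aligned}
$$

where $\mathbf x$ ranges over the valid encodings. Let $Z_{LO}$ be its value when $\mathbf x$ ranges over their convex hull.

Let $\hat f_t(\mathbf x)$ be the largest expectation of $f_t$ over random encodings with mean $\mathbf x$, and set

$$Z_H=\max_{\mathbf x}\frac1T\sum_t\hat f_t(\mathbf x).$$

This is the bound obtained from the convex hull of every tree. No convex relaxation that links the trees only through $\mathbf x$ is stronger. With $Y_{\max}$ the largest response, we have

$$Z^*\le Z_H\le Z_{LO}\le Y_{\max}.$$

For arbitrary ensembles these bounds can be very weak. Take $2^n$ trees, each equal to one at a different point of $\{0,1\}^n$ and zero elsewhere. Then $Z^*=2^{-n}$, while $Z_H\ge1/2$.

### 3.3. Theoretical properties

Training rules out such examples. Let $\mathbf X^+$ be a row with response $Y_{\max}$.

**Proposition 1.** *For every training set and $\varepsilon>0$, with probability at least $1-e^{-2T\varepsilon^2}$,*

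$$F(\mathbf X^+)\ge(\rho_m-\varepsilon)Y_{\max}.$$

This compares a solution that ignores the forest with a bound that also ignores it. Nevertheless, the constant cannot be improved by using the relaxation.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a training set with binary variables and responses such that, for every $T\ge16n/\varepsilon^2$, with probability at least $0.99$,*

$$Z^*\le\rho_m+\varepsilon\qquad\text{and}\qquad Z_{LO}\ge Z_H\ge1-\varepsilon.$$

We next allow arbitrary algorithms. Call a randomized algorithm *efficient* if it runs in time polynomial in $N$, $n$ and $T$. Say that it *guarantees* a property if, for every $T$ and every training set with binary variables and responses, its output has that property with probability at least $2/3$. The probability is over both the training and the algorithm.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $0<\varepsilon\le1-\rho_m$. An efficient algorithm that receives the training set and the forest can guarantee neither*

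*(a) a solution $\mathbf X$ with $F(\mathbf X)\ge(\rho_m+\varepsilon)Z^*$, nor*

*(b) a number $U$ with $Z^*\le U\le Z^*/(\rho_m+\varepsilon)$.*

Part (b) covers every relaxation that can be built and solved in polynomial time, including those that couple several trees.

In the original problem, only the forest is given. Its largest leaf prediction lies between $Z^*$ and $Y_{\max}$, so by Proposition 1 the optimal *value* can still be estimated within a factor of about $1/\rho_m$. A point in that leaf has value at least $Z^*/T$. Our last theorem shows that one may be unable to find a much better point.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a constant $c>0$, depending on $\gamma$, such that no efficient algorithm that receives only the forest guarantees*

$$F(\mathbf X)\ge T^{-c}Z^*.$$

*If $\kappa(n)=\Omega(n)$, this holds for every $c\in(0,1)$. Both statements remain true when restricted to instances in which, with probability at least $0.99$, every tree fits every training row exactly and $Z^*=Z_{LO}=1$.*

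Thus the relaxation has a constant integrality gap, but under this hypothesis it admits no efficient constant-factor rounding from the forest alone.

## 4. Construction of the training sets

### 4.1. Prescribing the splits

We want each tree to pick a random index $r$, separate $J$ groups of rows, and apply to each group a list of checks that depends on $r$. A *plan* consists of:

- disjoint nonempty sets of binary variables $\Phi_1,\dots,\Phi_K$, called *classes*, with union $\Phi$;
- *prototypes* $\mathbf p^1,\dots,\mathbf p^J\in\{0,1\}^\Phi$;
- a *check* $v(j,r,i)\in\Phi_i$ for each $j\le J$, $r\le R$ and $i\le K$;
- a subset $\Delta\subseteq\Phi$.

The *base variables* are $R$ *selectors* $z_r$, $JR$ *gates* $a_{j,r}$, and the vector $\mathbf b$ of variables in $\Phi$. Let $\mathbf a^j$ be the indicator of the gates $a_{j,1},\dots,a_{j,R}$. We write $\mathbf e$ for unit vectors and $\oplus$ for flipping the indicated coordinates.

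Fix an integer $B\ge100\max\{J,R,|\Phi|,m\}$ and $\mu\in\{1,B\}$. The training set consists of the following blocks of identical rows.

| Block | $\mathbf z$ | $\mathbf a$ | $\mathbf b$ | $Y$ | Rows |
|---|---|---|---|---|---|
| $P_j$ | $\mathbf 1$ | $\mathbf a^j$ | $\mathbf p^j$ | 1 | $\mu$ |
| $L_{j,h}$, $h\in\Delta$ | $\mathbf 1$ | $\mathbf a^j$ | $\mathbf p^j\oplus h$ | 0 | $1$ |
| $A_{j,r,i}$ | $\mathbf e_r$ | $\mathbf a^j$ | $\mathbf p^j\oplus v(j,r,i)$ | 0 | $B$ |
| $C_{j,i}$ | $\mathbf 1$ | $\mathbf a^j$ | $\mathbf p^j\oplus\Phi_i$ | 0 | $B^2$ |
| $Q_{j,r}$ | $\mathbf e_r$ | $\mathbf a^j-\mathbf e_{j,r}$ | $\mathbf p^j$ | 0 | $B^7$ |
| $O$ | $\mathbf 1$ | $\mathbf 0$ | $\mathbf 0$ | 0 | $B^7$ |
| $H_j$ | $\mathbf 0$ | $\mathbf a^j$ | $\mathbf p^j$ | 0 | $B^9$ |

No row with response one has the same $\mathbf X$ as a row with response zero, and $B^9\le N\le B^{10}$. The blocks $H$ force a selector at the root. The blocks $Q$ and $O$ then force the gates, and $C$ and $A$ force the checks. The rows $L$ will dilute certain leaves when $m>1$.

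Call the weights *typical* if each one-row block has weight less than $B/2$, and each other block has weight between half and twice its size. Let $W_j$ be the weight of $P_j$, and let $\omega_r$ be the weight of the rows with $z_r=1$.

**Proposition 2.** *Suppose the weights are typical, some $W_j$ is positive, and all base variables are candidates at every node. Then the tree has the following form.*

*(a) The best splits at the root are the selectors that minimize $\omega_r$. For the chosen $r$, the child $z_r=0$ is a leaf predicting zero.*

*(b) The child $z_r=1$ starts a path that splits once on $a_{j,r}$ for each $j$ with $W_j>0$. The path continues on the zero side and ends in a leaf predicting zero.*

*(c) The child $a_{j,r}=1$ starts a path, called branch $j$, that splits once on each of $v(j,r,1),\dots,v(j,r,K)$. Each side that disagrees with $\mathbf p^j$ is a leaf predicting zero. The end node contains exactly the sampled rows of $P_j$ and of those $L_{j,h}$ for which $h$ was not checked.*

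*At each split node on the paths in (b) and (c), every best split is among the variables named for that path.*

### 4.2. Random candidate variables

To handle candidate sampling, we replace each base variable by $D$ identical columns, its *copies*. A solution $\mathbf X$ may give different values to different copies, and our bounds allow for this.

Define the *reference tree* as follows. Draw the bootstrap weights, and choose $r$ uniformly among the minimizers of $\omega_r$. If the weights are not typical or all $W_j$ vanish, output a single leaf predicting zero. Otherwise, grow the tree of Proposition 2 with root $z_r$, and replace the variable at each split by an independent uniform copy.

**Proposition 3.** *Let $\eta\in(0,1/2)$ and $\Lambda=J+R+|\Phi|$. One can choose $B$ and $D$, depending only on $\Lambda$ and $\eta$ and polynomial in $\Lambda$ and $\log(1/\eta)$, with the following properties.*

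*(a) A trained tree can be coupled with the reference tree so that, with probability at least $1-\eta$, the weights are typical and the trees coincide.*

*(b) The index $r$ is uniform and independent of the weights of all blocks $P_j$ and $L_{j,h}$.*

*We may require $B$ to exceed any given constant. If $\kappa(n)=\Omega(n)$, we may take $D=O(\log(\Lambda/\eta))$.*

We apply this construction to a list of $R$ tests of a purported graph coloring. For Theorems 1 and 2, each prototype is a single row that passes one test. Unless the tree selects that test, the row ends in a diluted leaf that is incompatible with the other such leaves. Together these leaves contribute at most about $\rho_m$, and any further value must come from passing tests.

For Theorem 3, the prototypes are permuted versions of a proper coloring. Each tree shows all passing answers to one test, so its distribution does not depend on the coloring.

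## 5. Conclusion

For large trained forests, $\rho_m$ is both the reciprocal of the worst integrality gap and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation ratio attainable with the data. Keeping a single training observation can improve the attainable ratio from nearly $1/T$ to this constant.

Our training sets are large and adversarial, with repeated rows and columns, and $T$ grows with the instance. An explanation of the much smaller gaps seen in practice must therefore use properties of the data. For example, when $m=1$, the difference $Y_{\max}-F(\mathbf X^+)$ bounds $Z_{LO}-Z^*$ and comes entirely from trees that did not sample $\mathbf X^+$. We leave open whether hardness persists under natural data distributions, and whether Theorem 3 holds for every $c<1$ when $\kappa(n)=\sqrt n$.

# Electronic companion

## EC.1. Proofs

### EC.1.1. Auxiliary results

We use standard tail bounds (Mitzenmacher and Upfal 2017, Chapter 4). If $S$ is binomial with mean $\bar S$, then

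$$\Pr(S\le\bar S/2)\le e^{-\bar S/8},\qquad\Pr(S\ge2\bar S)\le e^{-\bar S/3},\qquad\Pr(S\ge u)\le2^{-u}\ \text{ for }u\ge6\bar S.\tag{1}$$

Hoeffding's inequality says that an average of $T$ independent $[0,1]$ variables deviates from its mean by $\varepsilon$ in a given direction with probability at most $e^{-2T\varepsilon^2}$.

Our source of hardness is the following theorem of Petrank (1994). There is a constant $\theta>0$ for which it is NP-hard to distinguish 3-colorable graphs from *far* graphs, in which every assignment of three colors leaves at least a fraction $\theta$ of the edges monochromatic. We take $\theta\le1/6$, so that the complete graph on four vertices is far.

Let $G$ have $g$ edges, oriented arbitrarily, and no isolated vertices. Encode the colors as $00$, $01$ and $10$. A *proof* has $s$ rounds, each with two bits per vertex and four bits per edge. It thus has $q\le8sg$ bits.

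A *test* specifies, in every round, an edge and one of its endpoints, and reads their six bits. It passes if, in every round, the edge bits encode two distinct colors and the vertex bits repeat the color given to that endpoint. We record three facts.

- Each test has exactly $6^s$ passing assignments, called *views*. We index them by the set $\Sigma$ of $s$-tuples of ordered pairs of distinct colors. In a uniform view, each bit equals one with probability $1/3$.
- Grouping the bits by round and position gives $6s$ classes. Each test reads one bit from each class.
- A proper coloring in each round gives a proof that passes every test.

Set $\delta_s=(1-\theta/2)^s$ and $R=\lceil q/\delta_s\rceil$. Call a list of $R$ tests *sound* if no proof passes more than $6\delta_sR$ of them.

**Lemma EC.1.** *If $G$ is far, a list of $R$ independent uniform tests is sound with probability at least $0.99$.*

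*Proof.* Fix a proof. In each round, its vertex bits define a coloring, where we read $11$ as $00$. A monochromatic edge cannot pass with both of its endpoints. A uniform test therefore passes with probability at most $\delta_s$. By (1), at least $6\delta_sR$ tests pass with probability at most $2^{-6q}$. A union bound over the $2^q$ proofs completes the argument. ∎

Say that $\mathbf X$ *passes branch $j$* of a reference tree if it agrees with $\mathbf p^j$ on the $K$ copies checked there. By Proposition 2, the prediction at $\mathbf X$ is zero unless $\mathbf X$ passes some branch.

**Lemma EC.2.** *Fix $\mathbf X\in\{0,1\}^n$. Let $\tilde{\mathbf b}\in\{0,1\}^\Phi$ have independent coordinates, where $\Pr(\tilde b_v=1)$ is the fraction of copies of $v$ that $\mathbf X$ sets to one. Condition on the weights and on the reference tree before copies are assigned. If branch $j$ is present, then $\mathbf X$ passes it with probability*

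$$\Pr\big(\tilde{\mathbf b}\text{ agrees with }\mathbf p^j\text{ on }v(j,r,1),\dots,v(j,r,K)\big).$$

*Proof.* The checks are distinct base variables, and their copies are chosen independently and uniformly. ∎

### EC.1.2. Proof of Proposition 1

Let $W$ be the weight of the row $\mathbf X^+$ in tree $t$. If $W\ge1$, its leaf either has constant response $Y_{\max}$ or has weight at most $m$. Responses are nonnegative, so in all cases

$$f_t(\mathbf X^+)\ge Y_{\max}\min\{W,m\}/m.$$

The variable $W$ is a sum of $N$ independent Bernoulli variables of mean $1/N$. A concave function $\varphi$ satisfies $\varphi(k)\le\varphi(0)+k(\varphi(1)-\varphi(0))$ for all integers $k\ge0$. Hence replacing one summand by an independent Poisson variable of mean $1/N$ cannot increase $\mathbb E\min\{W,m\}$. Replacing all of them gives $\mathbb E\min\{W,m\}/m\ge\rho_m$. The result follows from Hoeffding's inequality. ∎

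### EC.1.3. Proof of Proposition 2

Suppose a split creates children of weights $w_0,w_1$, of which $S_0,S_1$ comes from rows with response one. Minimizing squared error is equivalent to maximizing the *score*

$$S_0^2/w_0+S_1^2/w_1.$$

Let $S=\sum_jW_j$. Typicality and the choice of $B$ give three estimates:

- $S\le2JB\le B^2/2$.
- For fixed $j$ and $r$, the blocks $P_j$, $L_{j,\cdot}$, $A_{j,r,\cdot}$ and $C_{j,\cdot}$ have total weight at most $2B+|\Phi|B/2+2KB+2KB^2<B^3$.
- All blocks other than the $H_j$ have total weight less than $B^9/2$.

**The root.** The selector $z_r$ has score $S^2/\omega_r>2S^2/B^9$. Any variable other than a selector sends each $P_j$ to the same child as $H_j$, so its score is at most $2S^2/B^9$. This proves (a). The child $z_r=1$ contains $O$, all blocks $P$, $L$ and $C$, and the blocks $A$ and $Q$ with index $r$.

**The gates.** Consider a node on the path in (b) that still contains a sampled $P_j$. By induction, it contains $O$ and every $Q_{j',r}$, since these vanish on all gates with index $r$. In particular, the node is not a leaf.

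Splitting on $a_{j,r}$ separates off exactly $P_j$, $L_{j,\cdot}$, $A_{j,r,\cdot}$ and $C_{j,\cdot}$. Its score exceeds $B^{-3}$.

Now take a variable that is not the gate $a_{j,r}$ of any sampled $P_j$ in the node. If it is a selector, it sends every $P_j$ with $O$. Otherwise it sends every sampled $P_j$ in the node with $Q_{j,r}$. Either way, its score is at most $2S^2/B^7\le B^{-3}/2$. This proves (b).

**The checks.** Inductively, a node of branch $j$ contains $P_j$, some rows $L_{j,h}$, and the blocks $A_{j,r,i}$ and $C_{j,i}$ for $i$ in the set $I$ of unchecked classes. If $I\ne\emptyset$, the node is not a leaf. Its rows with response one are identical, so the best splits are those that separate the most weight from $P_j$. The options are as follows.

- Gates and $z_r$ are constant on the node.
- Any other selector removes only blocks $A$, of weight at most $2KB<B^2/2$.
- A variable in $\Phi_i$ with $i\notin I$ removes at most one row $L_{j,h}$, of weight less than $B/2$.
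- For $i\in I$, a variable in $\Phi_i$ other than $v(j,r,i)$ removes $C_{j,i}$ and further weight less than $B/2$.
- For $i\in I$, the check $v(j,r,i)$ removes $C_{j,i}$, of weight at least $B^2/2$, and $A_{j,r,i}$, of weight at least $B/2$. It also removes the corresponding row $L$, if present.

Every best split is therefore an unused check. The induction continues until $I=\emptyset$, which proves (c) and the final assertion. ∎

### EC.1.4. Proof of Proposition 3

There are at most $B^3$ blocks. By (1), a block with at least $B$ rows violates typicality with probability at most $2e^{-B/8}$. The same bound holds for a one-row block by Markov's inequality, since its weight $W$ satisfies $\mathbb E2^W\le e$. Choose $B$ so that $2B^3e^{-B/8}\le\eta/2$.

Let $n_0\le\Lambda^2$ be the number of base variables, so that $n=n_0D$. Implement step 3 by putting all columns in a fresh uniform order at each node. The first $\kappa(n)$ columns are the candidates, and the earliest best candidate is chosen.

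The earliest best column *overall* is a uniform copy of a uniform best base variable, as in the reference tree. The two choices agree whenever the candidates include a copy of every base variable. There are at most $N\le B^{10}$ split nodes, so this fails somewhere with probability at most

$$B^{10}n_0\,e^{-\kappa(n)/n_0}.$$

Since $\kappa(n)\ge D^\gamma$, a polynomial $D$ makes this at most $\eta/2$. If $\kappa(n)\ge\beta n$, then $\kappa(n)/n_0\ge\beta D$, and $D=O(\log(\Lambda/\eta))$ suffices. This proves (a).

Conditional on the weights of the blocks $P$ and $L$, the law of the remaining weights is invariant under permuting the index $r$. Such a permutation permutes the $\omega_r$ accordingly. This proves (b). ∎

### EC.1.5. Proofs of Theorems 1 and 2

Both theorems follow from one construction.

**Lemma EC.3.** *For each $\varepsilon\in(0,1)$ there is a constant $s$ with the following property. From $G$ and a list of $R$ tests, one can construct in polynomial time a binary training set such that, for $T\ge16n/\varepsilon^2$, with probability at least $0.99$:*

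*(i) if the list is sound, then $Z^*\le\rho_m+\varepsilon$;*

*(ii) if $G$ is 3-colorable, then $Z^*\ge1-\varepsilon$;*

*(iii) in all cases, $Z_H\ge1-\varepsilon$.*

*Proof.* Let $\eta=\varepsilon/4$. Choose constants $M$, $s$ and $\lambda$, in this order, so that

$$e^{-M}\le\eta,\qquad6M\delta_s\le\eta,\qquad\Pr\big(\mathrm{Bin}(\lambda,1/e)<m\big)\le\eta/2.$$

**The plan.** Create $M$ prototypes for each test $r$ in the list and each view $\sigma\in\Sigma$. Write $r(j)$ and $\sigma(j)$ for the test and view of prototype $j$. The classes are the $6s$ classes of proof bits, the pairs $\{u_j,u'_j\}$ for $j\le J$, and the pairs $\{d_h,d'_h\}$ for $h\le\lambda$. Take $\Delta=\{d_1,\dots,d_\lambda\}$ and $\mu=1$.

The prototype $\mathbf p^j$ shows the view $\sigma(j)$ on the bits of test $r(j)$, has $u_j=1$, and is zero elsewhere. Branch $j$ always checks the bits of test $r(j)$. Its other checks depend on the selector $r$:

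- If $r=r(j)$, the branch is *open*. It checks all variables $u'$ and all variables $d$.
- If $r\ne r(j)$, the branch is *closed*. It checks all variables $u$ and all variables $d'$.

Apply Proposition 3 with error $\eta$.

**Leaf values.** An open branch removes every $L_{j,h}$ and ends in a leaf predicting one.

At the end of a closed branch, all sampled rows $L_{j,h}$ remain. The only available splits are on the $d_h$. Each removes one such row, and a heaviest row is removed first.

Suppose that $W_j<m$ and that at least $m$ of these rows have weight exactly one. The node weight then stays above $m$ until all heavier rows are gone. After that it falls by one per split and stops at exactly $m$, giving the prediction $W_j/m$. In all cases, therefore, every prediction in a closed branch $j$ is at most

$$V_j=\frac{\min\{W_j,m\}}m+\mathbb I\{\text{fewer than $m$ rows $L_{j,h}$ have weight one}\}.$$

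As $N\to\infty$, the weights of $\lambda+1$ given rows converge in law to independent Poisson variables of mean one. Taking $B$ above a suitable constant gives $\mathbb EV_j\le\rho_m+\eta$.

**Upper bound.** Suppose the list is sound. Fix $\mathbf X$, and let $\tilde{\mathbf b}$ be as in Lemma EC.2. Since $r$ is uniform, the expected number of open branches that $\mathbf X$ passes is at most

$$\frac MR\sum_{r=1}^R\Pr(\tilde{\mathbf b}\text{ passes test }r)\le6M\delta_s\le\eta.$$

Given the weights and the tree on base variables, $\mathbf X$ passes a closed branch $j$ with probability at most $\Pr(\tilde{\mathbf u}=\mathbf e_j)$, where $\tilde{\mathbf u}$ is the $u$-part of $\tilde{\mathbf b}$. These probabilities sum to at most one. The closed branches thus contribute at most

$$\sum_j\Pr(\tilde{\mathbf u}=\mathbf e_j)\,\mathbb EV_j\le\rho_m+\eta$$

in expectation. Adding the coupling error, a trained tree satisfies

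$$\mathbb Ef_t(\mathbf X)\le\rho_m+3\eta\qquad\text{for every }\mathbf X.\tag{2}$$

**A good solution.** Given views $\sigma_1,\dots,\sigma_R$ and a proof, define a point as follows. Set every selector to one. Set $a_{j,r}=1$ exactly when $r(j)=r$ and $\sigma(j)=\sigma_r$. Give the proof bits their values, and set all remaining variables to zero. Give all copies of a variable the same value.

Suppose the weights are typical, the selector is $r$, and the proof shows $\sigma_r$ on test $r$. If one of the $M$ positive rows belonging to $(r,\sigma_r)$ is sampled, the point enters an open branch for such a row and receives prediction one. By Proposition 3(b), the probability that none is sampled is $(1-M/N)^N\le\eta$.

If $G$ is 3-colorable, use a proof that passes every test, together with its views. The resulting point $\mathbf X^*$ satisfies

$$\mathbb Ef_t(\mathbf X^*)\ge1-2\eta.\tag{3}$$

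**A good fractional solution.** For any $G$, draw $\sigma_1,\dots,\sigma_R$ independently and uniformly. Let $\mathbf X^{(r)}$ be the point above for the proof that shows $\sigma_r$ on test $r$ and has independent bits of mean $1/3$ elsewhere. Every proof bit has mean $1/3$, so the mean $\bar{\mathbf x}$ of the encoding of $\mathbf X^{(r)}$ does not depend on $r$. In a tree with selector $r$, we may use $\mathbf X^{(r)}$ in the definition of $\hat f_t(\bar{\mathbf x})$. The preceding argument gives

$$\mathbb E\hat f_t(\bar{\mathbf x})\ge1-2\eta.\tag{4}$$

**Concentration.** Apply Hoeffding's inequality with deviation $\eta$ to $F$ at all $2^n$ points, and to the average of the $\hat f_t(\bar{\mathbf x})$. Since $T\ge n/\eta^2$ and $n\ge8$, the total failure probability is at most $(2^{n+1}+1)e^{-2n}<0.01$. Now (2), (3) and (4) give (i), (ii) and (iii). ∎

*Proof of Theorem 1.* The complete graph on four vertices has a sound list by Lemma EC.1. Apply parts (i) and (iii) of Lemma EC.3. ∎

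*Proof of Theorem 2.* An algorithm for (a) yields one for (b), with $U=F(\mathbf X)/(\rho_m+\varepsilon)$. So suppose an algorithm for (b) exists.

Given $G$, sample a list of tests and build the training set of Lemma EC.3 with accuracy $\varepsilon/4$. Train $T=\lceil256n/\varepsilon^2\rceil$ trees and run the algorithm. If $G$ is 3-colorable, then with probability at least $2/3-0.02$ we have $U\ge1-\varepsilon/4$. If $G$ is far, then with at least the same probability

$$U\le\frac{\rho_m+\varepsilon/4}{\rho_m+\varepsilon}\le1-\frac{3\varepsilon}4.$$

This decides an NP-hard problem in randomized polynomial time with bounded error. ∎

### EC.1.6. Proof of Theorem 3

The reduction cannot construct the training set, which will contain a proper coloring. We show that it can sample the forest anyway.

**Parameters.** Fix an integer $\alpha\ge1$, to be chosen below. Let $s$ be least with $\delta_s\le g^{-\alpha}$. Then $s=O(\log g)$ and $\delta_s\ge g^{-\alpha}/2$. Sample a list of $R$ tests.

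Our plans have $J=6^s$, $\Delta=\emptyset$ and $\mu=B$. Their classes are the $6s$ classes of proof bits, and under selector $r$ every branch checks the bits of test $r$. Choose $B$ and $D$ by Proposition 3 with $\eta=2^{-g}$, and set

$$T=\lceil qD/\delta_s\rceil.$$

The numbers $N$, $n$ and $T$ are polynomial in $g$ and do not depend on the prototypes. We may assume $g$ is large, so that $T\eta\le0.01$.

**The training set.** Suppose $G$ has a proper coloring $\chi$. For each tuple $\pi=(\pi_1,\dots,\pi_s)$ of permutations of the colors, let $\mathbf p^\pi$ be the proof that uses $\pi_i\circ\chi$ in round $i$. These are the prototypes.

Let $\sigma_r(\pi)$ be the view of $\mathbf p^\pi$ on test $r$. A permutation of three colors is determined by its values on two of them, so $\pi\mapsto\sigma_r(\pi)$ is a bijection onto $\Sigma$. Order the columns so that the gate $a_{\pi,r}$ occupies the position labeled $(\sigma_r(\pi),r)$.

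Under typical weights, every block is sampled and every leaf of the reference tree has constant response. Hence, with probability at least $0.99$, all $T$ trained trees fit every row exactly and $Z^*=Z_{LO}=1$.

**Simulation.** Consider the following procedure, which does not use $\chi$ and runs in polynomial time on any graph.

1. Index the prototypes by $\sigma\in\Sigma$, placing $a_{\sigma,r}$ in position $(\sigma,r)$ for every $r$. Draw the block weights and the selector $r$. This requires only the block sizes.
2. Define $\mathbf p^\sigma$ to show the view $\sigma$ on test $r$ and to be zero elsewhere.
3. Output the reference tree for these prototypes, with the weights and selector already drawn.

We claim that, when $\chi$ exists, the output has the same law as the reference tree of the true training set.

The selector has the same law in both experiments, so condition on $r$. Permuting the prototype indices preserves the law of the weights, each $\omega_{r'}$, and typicality. We can therefore couple the weights by identifying $\pi$ with $\sigma_r(\pi)$. If they are not typical, both trees are a single leaf.

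Otherwise, corresponding blocks agree on their response, on $z_r$, on all gates with index $r$, and on all bits of test $r$. By Proposition 2, every best split below the root is among these variables, in both data sets. Inductively, corresponding nodes have the same best splits. Using the same tie-breaking and the same copies makes the trees identical, which proves the claim.

A forest of $T$ independent simulated trees is thus within total variation distance $T\eta\le0.01$ of a trained forest.

**Far graphs.** Suppose the list is sound, and fix values for the $qD$ copies of the proof bits. By Lemma EC.2, these values pass some branch of a simulated tree with probability at most

$$\frac1R\sum_{r=1}^R\sum_{\sigma\in\Sigma}\Pr(\tilde{\mathbf b}\text{ shows }\sigma\text{ on test }r)\le6\delta_s.$$

By (1), this happens in at least $36\delta_sT$ trees with probability at most $2^{-36qD}$. Take a union bound over the $2^{qD}$ settings. A tree in which no branch is passed predicts zero, whatever the selectors and gates. So, with probability at least $0.99$, the simulated forest satisfies

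$$\max_{\mathbf X}F(\mathbf X)\le36\delta_s\le36g^{-\alpha}.$$

**The reduction.** Suppose an efficient algorithm guarantees $F(\mathbf X)\ge T^{-c}Z^*$, and that

$$T^{-c}>36g^{-\alpha}\quad\text{for large }g.\tag{5}$$

Run it on a simulated forest, cutting it off at its polynomial time bound. Accept $G$ if it returns a point with $F(\mathbf X)\ge T^{-c}$. A 3-colorable graph is accepted with probability at least $2/3-0.02$. By Lemma EC.1, a far graph is accepted with probability at most $0.02$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

It remains to arrange (5). In general, take $\alpha=1$. Then $T\le g^C$ for large $g$, with a constant $C$ depending on $\gamma$, and $c=1/(2C)$ works.

If $\kappa(n)=\Omega(n)$, then $D=O(g)$ and $q=O(g\log g)$, so $T\le g^{\alpha+3}$ for large $g$. Given any $c<1$, choose $\alpha$ with $c(\alpha+3)<\alpha$. Then (5) holds. ∎
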